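# CanonREU: History-Independent Revisable Evidence Updates at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** SoftREU withdraws named evidence without numerical residue: its aggregate agrees bit for bit with a rebuild. That guarantee rests on a fixed summation tree over an explicit table of worlds. In a factored model the table is exponentially large, and the tree must follow a dependency graph that the evidence itself changes, so even its shape can remember a withdrawn factor. We show how to remove this memory. For $n$-vertex graphs of treewidth at most $k$, we maintain a tree decomposition of width at most $9k+8$ in expected time $2^{O(k)}\log n$ per insertion or deletion. The whole memory image, including any bottom-up dynamic program, is a function of the current input and a seed fixed in advance. This extends history-independent dynamic trees to every treewidth. First, we define nested vertex kernels from random terminals and important separators, and prove that an edit disturbs only a small window at each scale. Second, we turn the kernels into a canonical decomposition of linear width. Third, we repair all windows in one descent and one ascent. The result is a factored SoftREU ledger with bitwise exact withdrawal, subtraction-free tempered and minimum-conflict reads, and optimal dependence on $n$.

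## 1 Introduction

Zou and Donz [1] store revisable evidence in a subtraction-free segment tree. After any sequence of edits, its root is bitwise equal to a rebuild on the same tree. Each update visits every world, however, and they point to factored representations as the route to high dimensions.

For factored evidence, the counterpart of the segment tree is a tree decomposition of the dependency graph. Three obstacles stand in the way of exact withdrawal there.

1. **The tree must change.** No single decomposition serves all graphs of treewidth $k$, and a new factor can join distant variables.
2. **Restructuring remembers the past.** Dynamic treewidth algorithms [4, 5] repair whichever decomposition they hold. Its shape, its floating-point association order and its memory layout therefore depend on evidence that is no longer present.
3. **Canonical choices can propagate.** On forests, randomized contraction is both canonical and stable [2]. At higher treewidth, the sets that could be contracted overlap. If each changed decision alters just two decisions in the next round, logarithmically many rounds cause polynomially many changes.

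Our main result, Theorem 5.4, is a **strongly history-independent dynamic tree decomposition of width at most $9\,\mathrm{tw}(G)+8$, with expected update time $2^{O(k)}\log n$**. These bounds match those of Korhonen's history-dependent structure [4], with an expectation for each update in place of amortization. To our knowledge, no history-independent structure with sublinear update time was known for general $k$. The construction, which we call **CanonREU**, has three parts.

- **Kernels without propagation (Section 3).** Each level is defined directly from the graph and random terminals, without reference to decisions at other levels. The levels are nevertheless nested (Theorem 3.5), and adding a terminal changes each of them only locally (Theorem 3.6).
- **Canonical aggregation (Section 4).** The components left by the kernels form a hierarchy with boundaries of size $2^{O(k)}$. A deterministic bottom-up rule narrows it to width $9\,\mathrm{tw}(G)+8$.
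- **Logarithmic updates (Section 5).** We make the edited variables terminals at every level, apply the edit, and restore their levels. The expected work is $2^{O(k)}\log n$.

Section 6 derives the factored ledger, its rounding bound and the matching lower bound in $n$. Section 7 discusses earlier work and limitations.

## 2 Background: Factored Ledgers and Standard Tools

**Factored ledgers.** Let $V=\{1,\dots,n\}$ be a set of $n\ge2$ variables, each with $q\ge2$ values. A ledger assigns to some of $H$ handles a nonempty *scope* $e\subseteq V$ and a nonnegative table on $e$. Prior factors are treated in the same way. The graph $G$ on $V$ makes every scope a clique. We are promised that $\mathrm{tw}(G)\le k$ at all times, where $k\ge1$, so scopes have at most $k+1$ variables.

The SoftREU distribution $p_\beta$ is the normalized product of the tables after every zero entry is replaced by $e^{-\beta}$. Its limit $p_\infty$ weights the worlds with the fewest zero entries by the product of their positive entries [1, Theorem 3.2].

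**Strong history independence.** We work on a word RAM with a random seed drawn at initialization. We require that, for every seed, the memory contents between operations depend only on the current input. This is the canonical-representation form of strong history independence [10]. Expected running times refer to operation sequences chosen independently of the seed.

**Graph tools.** We write $N(U)$ for the neighbors of $U$ outside $U$, and $N[U]=U\cup N(U)$. The *order* of $U$ is $|N(U)|$. Connected sets are nonempty. All polynomials below have degree independent of $k$.

- **(T1) Important sets** [6, Chapter 8; 7]. A connected set $R$ avoiding $B$ is *$B$-important* if every connected proper superset avoiding $B$ has larger order. Each vertex lies in at most $4^r$ such sets of order at most $r$, and they can be listed in $4^r\,\mathrm{poly}$ time. Their neighborhoods are the important separators between that vertex and a new sink adjacent to $B$. Every connected set avoiding $B$ extends to a $B$-important set of no larger order.
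- **(T2) Treewidth** [6, Chapter 7]. A graph of treewidth $\tau$ on $m$ vertices has at most $2^\tau m$ nonempty cliques. A decomposition of width $O(\tau)$ is computable deterministically in $2^{O(\tau)}\mathrm{poly}(m)$ time. For every vertex set $Y$, there is a separation $(V_1,V_2)$ with $|V_1\cap V_2|\le\tau+1$ and $|Y\setminus V_i|\le2|Y|/3$ for both $i$.
- **(T3) Protrusions** [16]. Given a decomposition of width $\tau$ and a vertex set $M$, one can compute $M^*\supseteq M$ with $|M^*|\le2(\tau+1)|M|$ and partition the other vertices into at most $4|M|+1$ *parts*. Each part $U$ has $N(U)\subseteq M^*$ and $|N(U)|\le2\tau+2$. To do so, mark a bag for each vertex of $M$, close the marks under least common ancestors, and group the unmarked subtrees by their adjacent marks.
- **(T4) Torsos.** The *torso* of a graph $F$ on $Z$ joins two vertices of $Z$ when some path between them has no internal vertex in $Z$. The map $R\mapsto R\cap Z$ is a bijection from the connected sets of $F$ that meet $Z$ and have $N(R)\subseteq Z$ to the connected sets of the torso. It preserves inclusion and neighborhoods. Its inverse adds all adjacent components of $F-Z$.

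**Canonical containers.** A treap is determined by its keys and their priorities. With random priorities, an insertion or deletion among $m$ keys visits or changes the subtrees of $O(1+\log m)$ nodes in expectation [9].

Blelloch and Golovin [8] give a fixed-capacity, linear-space dictionary whose layout depends only on its contents and hash function. With 5-wise independent hashing, operations take expected constant time. Our record names have $2^{O(k)}$ words. Hashing them with a random multivariate polynomial of degree four gives expected time $2^{O(k)}$ per operation.

## 3 The Kernel Hierarchy: Canonical Separators from Random Terminals

Fix $t=2k+2$ and $c=2t$. Give each vertex $x$ an *anchor* $\{x\}$, distinct from any scope. Scopes and anchors together are the *hyperedges*. For a set $P$ of hyperedges, $G_P$ is the graph on their vertices that makes each of them a clique. We write $E(W)$ for the hyperedges meeting a vertex set $W$.

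### 3.1 Cores and Twins

The core of a subgraph consists of the places where an important separator arriving from outside might cut it.

**Definition 3.1 (Core).** For a graph $F$ and $Y\subseteq V(F)$, let $\mathrm{core}(F,Y)$ be the union of $Y$ and all sets $N_F(R)$ such that $R$ meets $Y$, has order at most $c$, and is $B$-important for some $B\subseteq Y$. For connected $W\subseteq V$, put
$$\mathrm{core}(W)=W\cap\mathrm{core}\bigl(G_{E(W)},N(W)\bigr).$$

By (T1), $|\mathrm{core}(F,Y)|\le2^{O(k+|Y|)}$.

**Lemma 3.2 (Restriction).** *Let $R$ be $B$-important in $F$, of order at most $c$.*

1. *Let $F'\subseteq F$, $Y\subseteq V(F')$ and $U=V(F')\setminus Y$. Suppose that $F'$ contains every edge of $F$ meeting $U$, that $U\cap B=\varnothing$, and that $R\not\subseteq U$. Then $N_F(R)\cap U\subseteq\mathrm{core}(F',Y)$.*
2. *Let $W_0,\dots,W_c$ be disjoint connected sets avoiding $B$, all with neighborhood $Y$. If $R\not\subseteq W_0$, then $N_F(R)\cap W_0=\varnothing$.*

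*Proof.* For part 1, take $x\in N_F(R)\cap U$. Let $R_0$ be a component of $F'[R\cap V(F')]$ adjacent to $x$. It meets $Y$, since otherwise connectivity would give $R=R_0\subseteq U$. Also $N_0:=N_{F'}(R_0)\subseteq N_F(R)$. It remains to show that $R_0$ is $(Y\setminus R_0)$-important in $F'$.

Suppose that a connected $R_1\supsetneq R_0$ avoids $Y\setminus R_0$ and has $|N_{F'}(R_1)|\le|N_0|$. Then $R_1\setminus R_0\subseteq U$, so $R\cup R_1$ is connected and avoids $B$. It properly contains $R$ because $R_1$ meets $N_0$. Moreover,
$$N_F(R\cup R_1)\subseteq\bigl(N_F(R)\setminus N_0\bigr)\cup N_{F'}(R_1).$$
Its order is thus at most that of $R$, a contradiction.

For part 2, suppose that $x\in N_F(R)\cap W_0$. Then $R$ meets $Y$. Some $W_i$ avoids $N_F(R)$, and since it is adjacent to $R$, it lies in $R$. Hence $Y\subseteq N_F[R]$. The connected set $R\cup W_0$ then has its neighborhood inside $N_F(R)\setminus\{x\}$, again a contradiction. ∎

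An *$(S,r)$-region* is a connected set of $G$ that avoids $S$ and has order at most $r$. An *$S$-region* is an $(S,t)$-region. *Maximal* refers to inclusion. Maximal regions are $S$-important, so each vertex lies in at most $4^r$ of them.

The $S$-regions with a given neighborhood $Y$ are *twins* and form a *class*. They are components of $G-Y$, hence pairwise disjoint. A region is *crowded* if its class has more than $c$ members.

**Lemma 3.3 (Twins).**

1. *Let $R$ be a maximal $(S,r)$-region and let $K\subsetneq R$ be connected. Every connected $K'$ avoiding $S$ with $N(K')=N(K)$ lies in $R$. In particular, twins of a maximal $S$-region are maximal.*
2. *If the class of a maximal $S$-region $W$ has more than $t$ members, then every $S$-region meeting $N[W]$ lies in $W$.*

*Proof.* In part 1, $N(K)$ meets $R$ and lies in $N[R]$. So $R\cup K'$ is connected with neighborhood inside $N(R)$, and maximality gives $K'\subseteq R$. If a twin of a maximal $W$ lay properly in a maximal $R$, we would get $W=R$, which contradicts disjointness of twins.

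For part 2, it suffices to show that no maximal $S$-region $R$ meets $N(W)$. Otherwise some member of the class avoids $N(R)$ and is adjacent to $R$. It then lies properly in $R$, contrary to part 1. ∎

### 3.2 Nested Kernels

**Definition 3.4 (Kernels).** Fix *terminal sets* $V=S_{-1}=S_0\supseteq S_1\supseteq\dots\supseteq S_L$. A vertex is *dropped at level $j$* if

- **(a)** it lies in $W\setminus\mathrm{core}(W)$ for some $S_j$-region $W$, or
- **(b)** it lies in a crowded $S_{j-1}$-region $W$.

We call $W$ a *witness*. The *kernel* $Z_j$ consists of the vertices not dropped at level $j$.

On a path, all regions have empty cores and $Z_j=S_j$, as in a skip list. Rule (b) lags by one level so that it only acts on regions already reduced to their cores.

**Theorem 3.5 (Structure of the kernels).**

1. *We have $V=Z_0\supseteq\dots\supseteq Z_L$ and $S_j\subseteq Z_j$. If $S_L=\varnothing$, then $Z_L=\varnothing$.*
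2. *Each vertex of $Z_{j-1}\setminus Z_j$ has a witness that is a maximal region.*
3. *For $r\in\{t,c\}$, every maximal $(S_j,r)$-region has its neighborhood in $Z_j$.*
4. *Every component of $G-Z_j$ lies in an $S_j$-region and has order $2^{O(k)}$.*
5. *For every $U\subseteq V$, we have $|Z_j\cap U|\le2^{O(k)}\bigl(1+|N(U)|+|S_{j-1}\cap U|\bigr)$.*

*Proof.* (1) Removing terminals preserves regions and crowdedness, and cores do not depend on terminals. With no terminals, each component of $G$ is a region with empty core.

(2) Let $W\subsetneq W^*$ be $S$-regions with $W^*$ maximal. Lemma 3.2(1), applied in $G_{E(W^*)}$, gives $\mathrm{core}(W^*)\cap W\subseteq\mathrm{core}(W)$. A witness for (a) can therefore be enlarged to a maximal one. If $W$ is crowded, its class lies in $W^*$ by Lemma 3.3(1), and Lemma 3.2(2) gives $\mathrm{core}(W^*)\cap W=\varnothing$. So a vertex with a nonmaximal witness for (b) was already dropped at level $j-1$.

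(3) Let $R$ be such a region, and let $x\in N(R)$ lie in an $S_j$-region $W$. Then $R\not\subseteq W$, since maximality would force $R=W$. By Lemma 3.2, $x\in\mathrm{core}(W)$ and $W$ is not crowded. Neither rule drops $x$.

(4) A component $C$ meets a maximal $S_j$-region $W$. By (3) it lies in $W$, so $N(C)\subseteq N(W)\cup\mathrm{core}(W)$.

(5) Apply (T3) to $G[N[U]]$ with $M=N(U)\cup(S_{j-1}\cap U)$. The components of each part are $S_{j-1}$-regions with at most $2^t$ distinct neighborhoods. For each neighborhood, either these components are crowded and dropped, or there are at most $c$ of them and only their cores can survive. Each part thus contributes $2^{O(k)}$ kernel vertices. ∎

### 3.3 Locality and Window Size

Fix a vertex $u$. We compare the *lower version*, with terminals $S_j$ and kernels $Z_j$, to the *upper version*, with terminals $S_j^+=S_j\cup\{u\}$ and kernels $Z_j^+$. Define:

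- $\mathcal W_j$, the family of maximal $S_j$-regions containing $u$, and its union $I_j$;
- the *window* $\Gamma_j$, the union of the maximal $(S_j,c)$-regions containing $u$, with $\Gamma_{L+1}=V$;
- the *affected set* $A_j$, the union of $I_j$ and, over all $i<j$, every class of exactly $c+1$ $S_i$-regions that includes a member of $\mathcal W_i$;
- $D_j=\Gamma_j\cup A_j$.

Members of those classes that are not contained in $I_j$ are the *outliers* at level $j$. The sets $I_j,\Gamma_j,A_j,D_j$ all increase with $j$.

**Theorem 3.6 (Locality).**

1. *There are at most $c$ outliers at level $j$. If there is one, then $\mathcal W_j=\{I_j\}$, the class of $I_j$ is crowded, and every outlier is a twin of $I_j$ and an $S^+_{j-1}$-region.*
2. *We have $Z_j\subseteq Z_j^+\subseteq Z_j\cup A_j$.*
3. *Every $S_j$-region meeting $N[A_j]$ lies in an outlier or in one maximal $(S_j,c)$-region containing $u$, and hence in $D_j$. The neighborhoods of $A_j$, $\Gamma_j$ and $D_j$ lie in $Z_j$.*

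*Proof.* (1) Let an outlier come from the class of $W\in\mathcal W_i$. If $W$ were not maximal at level $j$, Lemma 3.3(1) would put the outlier in $I_j$. So $W\in\mathcal W_j$, and Lemma 3.3(2) gives $\mathcal W_j=\{W\}$. The classes of $W$ grow with the level, so those with exactly $c+1$ members coincide. Outliers avoid both $S_i$ and $u$.

(2) The first inclusion follows as in Theorem 3.5(1). Let $x\in Z_j^+\setminus Z_j$. Let $i\le j$ be the first level that drops $x$ in the lower version, with a maximal witness $W$. If $u\in W$, then $x\in I_i$. Otherwise $W$ is also a region in the upper version, where it does not drop $x$. It must therefore be a witness for (b) that is crowded only in the lower version. At most one of its twins contains $u$, so its class has exactly $c+1$ members, one of them in $\mathcal W_{i-1}$. Thus $x\in A_i$.

(3) If the region meets $N[W]$ for some $W\in\mathcal W_j$, its union with $W$ is connected and has order at most $2t=c$. If it meets the closed neighborhood of an outlier, apply Lemma 3.3. The last claim follows from Theorem 3.5(3). ∎

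Now choose the terminals. Put $L=\lceil\log_2n\rceil+2$. The seed assigns independent levels $\ell(x)\in\{0,\dots,L-2\}$, with $\Pr[\ell(x)\ge j]=2^{-j}$ in that range. Set
$$Q_j=\{x:\ell(x)\ge j\},\qquad S_j=Q_j\cup X.$$
Here $X$ is a set of at most $k+1$ *exposed* vertices, chosen independently of the seed. Between updates, $X$ is empty.

**Lemma 3.7 (Window moments).** *Let $\xi_{i,j}=|(\Gamma_j\cap Q_i)\setminus\{u\}|$ for $-1\le i<j\le L+1$. For every fixed integer $d\ge1$,*
$$\mathbb E\,\xi_{i,j}^d\le\bigl(2^{O(k)}\,2^{j-i}\bigr)^d.$$

*Proof.* We follow the sampling method of Clarkson and Shor [11]. For $S\not\ni u$, let $\Psi_d(S)$ consist of those $y\in S$ that lie in a connected set of order at most $c$ containing $u$ and at most $d$ vertices of $S$.

Suppose that $W$ shows $y\in\Psi_1(S)$. The component of $u$ in $W\setminus\{y\}$ has order at most $c+1$ and has $y$ as a neighbor. The same holds for its $S$-important extension from (T1). Hence $|\Psi_1(S)|\le\gamma:=(c+1)4^{c+1}$.

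Keep each vertex of $S$ independently with probability $1/2$. Each $y\in\Psi_d(S)$ belongs to $\Psi_1$ of the sample with probability at least $2^{-d}$. Therefore $|\Psi_d(S)|\le2^d\gamma$ for every $S$.

Since $Q_{-1}=Q_0$ and $\Gamma_0=\varnothing$, assume $i\ge0$. If $j\ge L-1$, bound $\xi_{i,j}$ by the binomial variable $|Q_i|$, whose mean is at most $2^{j-i}$. Otherwise condition on $Q_i$. The set $S=Q_j\setminus\{u\}$ keeps each vertex of $Q_i\setminus\{u\}$ independently with probability $p=2^{i-j}$.

Every vertex counted by $\xi_{i,j}$ shares an $(S,c)$-region with $u$. If distinct $y_1,\dots,y_d\in Q_i\setminus\{u\}$ each do so, they all lie in $\Psi_d(S')$, where $S'=S\cup\{y_1,\dots,y_d\}$. The tuple and $S'$ determine $S$, and $\Pr[S]\le p^{-d}\Pr[S']$. The expected number of tuples is thus at most $(2^d\gamma/p)^d$. These bounds on factorial moments imply the claim. ∎

## 4 Canonical Aggregation: Cells, Pieces, and Sketches

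### 4.1 Pictures and Cells

A *$j$-type* is a scope contained in $Z_j$, or the neighborhood of a component of $G-Z_j$. Making every $j$-type a clique gives the torso of $G$ on $Z_j$.

The *bundle* of a type $Y$ consists of the scope $Y$, if present, and the sets $E(C)$ for all components $C$ with $N(C)=Y$. Let $\mu_j(Y)$ count these components. The bundles and the anchors of $Z_j$ partition the hyperedges.

Call $U$ *$j$-aligned* if $N(U)\subseteq Z_j$. Its *$j$-picture* lists $U\cap Z_j$ and the $j$-types meeting $U$. If $U$ is also connected and meets $Z_j$, then (T4) gives
$$E(U)=\{\text{anchors of }U\cap Z_j\}\ \cup\bigcup_{Y\cap U\ne\varnothing}\text{bundle of }Y. \tag{1}$$

**Lemma 4.1 (Working in a picture).** *Let $U$ be $j$-aligned.*

1. *Its $j$-picture has size at most $2^{O(k)}(1+|Z_j\cap N[U]|)$.*
2. *Let $S\subseteq Z_j$, $r\le c$ and $x\in U$. Suppose that all maximal $(S,r)$-regions containing $x$ are $j$-aligned and lie in $U$. Their kernel vertices and neighborhoods can then be listed in time $2^{O(k)}$ times a polynomial in the picture size. If $x\notin Z_j$, the neighborhood of its component in $G-Z_j$ must be supplied.*

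*Proof.* Put $M=Z_j\cap N[U]$. Every listed type lies in $M$ and has size $2^{O(k)}$. By (T2), at most $2^k|M|$ of them are scopes. Apply (T3) to $G$ and $M$. At most $|M^*|$ components meet $M^*$. Every other component with neighborhood in $M$ lies in a part, and its neighborhood is a subset of that part's neighborhood. This proves part 1.

For part 2, use (T4). In the torso described by the picture, list the $(S\cup N(U))$-important sets of order at most $r$ containing $x$, and keep the maximal ones. If $x\notin Z_j$, first add $x$ as a vertex adjacent to the supplied neighborhood. ∎

For $j\ge1$, a *solid $j$-cell* is a component of $G-Z_j$ that meets $Z_{j-1}$. An *open $j$-cell* is a maximal $S_j$-region that meets $Z_j$. Every $j$-cell is connected and $j$-aligned, meets $Z_{j-1}$, and lies in an $S_j$-region. Its *key* is its least vertex in $Z_{j-1}$.

A solid cell stores its $(j-1)$-picture, and an open cell stores its $j$-picture. The $j$-cells with neighborhood $Y$ are kept in a *solid treap* and an *open treap*, both indexed by $(j,Y)$. Priorities come from an independent random permutation of $V$. By Lemma 3.3(1), a maximal $S_j$-region with neighborhood $Y$ has
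$$\text{class size}=\mu_j(Y)+\text{size of the open treap }(j,Y). \tag{2}$$
Both summands are stored.

**Definition 4.2 (Hierarchy).** The hierarchy has three kinds of nodes besides the anchors.

- There is a *bundle node* $(j,Y)$ for each $j$-type $Y$. For $j=0$ it is a leaf holding the scope $Y$. Otherwise its children are $(j-1,Y)$ and the root of the solid treap $(j,Y)$, where these exist.
- Each *node of a solid treap* has as children its treap children and the node of its cell.
- The *node of a solid $j$-cell* $K$ has as children the anchors of $K\cap Z_{j-1}$ and the nodes $(j-1,Y')$ with $Y'$ meeting $K$.

For a set $P$ of hyperedges, its *boundary* $\partial P$ consists of the vertices that occur both in $P$ and in a hyperedge outside $P$. Put $\lambda(P)=|\partial P|$. By (1), the leaves under a bundle node form its bundle, and those under a cell $K$ form $E(K)$. The leaves under any of the three kinds of node have boundary exactly the associated set $Y$ or $N(K)$, because the anchors of that set lie elsewhere.

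We also store the $L$-picture of $V$, which has size $2^{O(k)}$ since $S_{L-1}=X$. Each vertex outside $Z_L$ points to the cell that has its anchor as a child. These pointers trace the components containing $u$ in $2^{O(k)}$ time per level: a component persists until one of its neighbors is dropped, and that neighbor points to the next cell.

### 4.2 Narrowing the Hierarchy

The boundaries so far have size $2^{O(k)}$. We reduce them using the well-linked sets of Korhonen [4]. A set $P$ is *well-linked* if no bipartition $(P',P'')$ of it has both $\lambda(P')<\lambda(P)$ and $\lambda(P'')<\lambda(P)$. We call well-linked sets *pieces*. Single hyperedges are pieces.

Put $w=3\,\mathrm{tw}(G)+3$. Every piece has $\lambda(P)\le w$. Indeed, the separation in (T2) for $Y=\partial P$ splits $P$ into two sets with boundaries of size at most $\frac23\lambda(P)+\mathrm{tw}(G)+1$.

Consider a rooted binary tree whose leaves are all the hyperedges. Give a leaf its hyperedge as a bag, and give a node with child sets $P',P''$ the bag $\partial P'\cup\partial P''$. A vertex then appears exactly on the subtree spanning the leaves that contain it, so this is a tree decomposition. Each vertex of an inner bag lies in at least two of $\partial P'$, $\partial P''$ and $\partial(P'\cup P'')$. Hence
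$$\lambda\le2w\text{ at every node}\quad\Longrightarrow\quad\text{width}\le3w-1=9\,\mathrm{tw}(G)+8. \tag{3}$$

**Lemma 4.3 (Narrowing).** *Given the boundaries of $m$ disjoint pieces and the boundary $Y$ of their union, a deterministic procedure merges them into at most $2^{O(k)}(1+|Y|)$ pieces, and into one piece if $Y=\varnothing$. Each output comes with a binary tree over its input pieces, with $\lambda\le2w$ at every node. The time is $2^{O(k)}\mathrm{poly}(m)$.*

*Proof.* **Splitting.** Suppose that a union $P$ of input pieces is not well-linked, with witness $(P',P'')$. If an input piece $P_i$ is split, we may assume by symmetry that $\lambda(P_i\cap P')\ge\lambda(P_i)$. Since $\lambda$ is symmetric and submodular,
$$\lambda(P'\cup P_i)\le\lambda(P')+\lambda(P_i)-\lambda(P_i\cap P')\le\lambda(P'),$$
$$\lambda(P''\setminus P_i)\le\lambda(P'')+\lambda(P_i)-\lambda(P_i\cap P')\le\lambda(P'').$$
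Repeating this gives a witness that splits no input piece.

Let $J$ be the graph that makes each input boundary a clique. To find a witness, guess whether each vertex of $\partial P$ occurs in $P'$, in $P''$, or in both. Then minimize the number of shared vertices by a vertex cut in the cliques belonging to $P$. This takes $3^{\lambda(P)}\mathrm{poly}(k,m)$ time. Repeated splitting partitions $P$ into at most $2^{\lambda(P)}$ pieces.

**Building trees.** Let $P$ be a union of at least two input pieces, with $\lambda(P)\le2w$. If it is not well-linked, split it by a witness. Otherwise $\lambda(P)\le w$, and we split off one input piece, leaving a boundary of size at most $2w$. Recursion gives the required tree without knowledge of $w$.

**Grouping.** For the analysis only, apply that recursion to the input pieces together with all other hyperedges as singletons. With boundaries as leaf bags, the argument for (3) gives $\mathrm{tw}(J)<3w$.

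The procedure computes a decomposition of $J$ by (T2) and applies (T3) with $M=Y$. It groups the pieces whose boundaries meet the same part. The remaining boundaries are cliques inside $M^*$, and those pieces are grouped by equal boundary. This gives at most $2^{O(k)}(1+|Y|)$ groups, each with boundary of size $O(k)$. If $Y=\varnothing$, it uses a single group instead. Finally, it splits each group into pieces and builds their trees. ∎

We apply Lemma 4.3 bottom up at every hierarchy node, breaking ties by vertex and record names. Each node passes $2^{O(k)}$ pieces to its parent. When $X=\varnothing$, the node $(L,\varnothing)$ produces one piece containing every hyperedge. By (3), its tree is a decomposition of width at most $9\,\mathrm{tw}(G)+8$.

A *label scheme* is a deterministic bottom-up computation on this binary tree, with labels of size independent of $n$. A leaf label depends on its hyperedge, its boundary and any attached data. An inner label depends on the node's boundary and on its children's boundaries and labels. Each hierarchy node stores the bags and labels that it creates.

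### 4.3 Computing Cores

A core can contain vertices that have already left the kernel, so a picture alone need not determine it. Each piece $P$ therefore also stores a *sketch*: the torso of $G_P$ on $\mathrm{core}(G_P,\partial P)$. It has size $2^{O(k)}$.

**Lemma 4.4 (Composition of sketches).** *Let $P$ be the union of disjoint pieces $P_1,\dots,P_m$, and let $Y\subseteq\bigcup_i\partial P_i$ have size $O(k)$. From their boundaries and sketches, one can compute $\mathrm{core}(G_P,Y)$ and the torso of $G_P$ on it in time $2^{O(k)}\mathrm{poly}(m)$.*

*Proof.* The union of the sketches is the torso of $G_P$ on $Z=\bigcup_i\mathrm{core}(G_{P_i},\partial P_i)$, because a path with no internal vertex in $Z$ stays in one piece.

Let $B\subseteq Y$. By Lemma 3.2(1), every $B$-important set of $G_P$ that meets $Y$ and has order at most $c$ has its neighborhood in $Z$. By (T4), it corresponds to an important set of the torso.

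Conversely, take a $B$-important set of the torso that meets $Y$ and has order at most $c$. If its lift were not important, the lift would extend properly to an important set of no larger order. That extension also has its neighborhood in $Z$, contradicting importance in the torso. The two cores therefore coincide, and (T1) computes them. Finally, a torso of a torso is the torso on the smaller set. ∎

This supplies the sketches of merged pieces. With (1), it also computes $\mathrm{core}(W)$ for any aligned region $W$ meeting the kernel. An isolated vertex simply has empty core.

**The canonical state.** Name every record by its kind, level, neighborhood, key and local index, as applicable. Store all records in fixed-size blocks in the dictionary of Section 2, using names as pointers. The resulting memory is determined by the input, the seed and $X$.

By Theorem 3.5(5) and Lemma 4.1, the records at level $j\ge1$ occupy $2^{O(k)}(1+|Q_{j-2}|)$ words, apart from labels. For open cells we use that each has $2^{O(k)}$ kernel vertices and that a vertex lies in at most $4^t$ of them. The dictionary capacity can thus be fixed from the seed, and its expectation is $2^{O(k)}n$.

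## 5 Logarithmic Updates and History Independence

### 5.1 Exposing One Vertex

We return to the two versions of Section 3.3, which differ in whether $u$ is exposed. A $j$-cell of either version is *dirty* if it meets $N[A_j]$, and *clean* otherwise.

**Lemma 5.1 (Records that can change).**

1. *Every dirty $j$-cell lies in $D_j$ and contains a vertex of $N[A_j]$ from the level-$(j-1)$ kernel of its version.*
2. *A clean cell is a cell of the same kind in the other version, with the same record and, if solid, the same subtree.*
3. *Let $Y$ be the neighborhood of a dirty $j$-cell. Either $Y=N(W)$ for some $W\in\mathcal W_j$, or $Y$ meets $D_j$ and all $j$-cells with neighborhood $Y$ lie in $D_j$.*
4. *The existence and subtree of a bundle node $(j,Y)$ agree in both versions unless $Y$ meets $D_j$ or equals $N(W)$ for some $W\in\mathcal W_j$.*

*Proof.* (1) Containment follows from Theorem 3.6(3). A dirty cell inside $A_j$ contains a kernel vertex by definition. Any other dirty cell meets $N(A_j)\subseteq Z_j$, by connectivity.

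(2) If $K$ is clean, $N[K]$ avoids $A_j$. By Theorem 3.6(2), the kernels agree on $N[K]$ at all levels up to $j$. They determine whether $K$ is solid, as well as its pictures, key and subtree. It remains to check maximality for open cells. A maximal $S_j$-region avoiding $u$ is maximal for $S_j^+$. A maximal $S_j^+$-region that is not maximal for $S_j$ lies in a region containing $u$, hence in $I_j$, and is dirty.

(3) By Theorem 3.6(3), the dirty cell $K$ lies in a set $R\subseteq D_j$ that is an outlier or a maximal $(S_j,c)$-region containing $u$. If $K\ne R$, Lemma 3.3(1) gives the second alternative. If $K=R$ is an outlier, Theorem 3.6(1) gives the first. If $K=R$ contains $u$, it lies in a member of $\mathcal W_j$ and equals that member by maximality.

(4) Suppose that $Y$ avoids $D_j$. The versions then agree on whether $Y$ lies in each kernel up to level $j$. By (2), the node can differ only if some dirty $i$-cell, with $i\le j$, has neighborhood $Y$. By (3), $Y=N(W)$ for some $W\in\mathcal W_i$. A member of $\mathcal W_j$ properly containing $W$ would meet $Y$, so $W\in\mathcal W_j$. ∎

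**Algorithm 5.2 (Switching the exposure of $u$).** The *old* and *new* states are the two versions, in either order. Writes are buffered, so the old state and the completed levels of the new state are both readable. Begin by tracing the old components containing $u$.

**Descent.** Start from the stored $L$-picture of $\Gamma_{L+1}=V$. For $j=L,\dots,1$:

1. In the old $j$-picture of $\Gamma_{j+1}$, list the maximal $(S_j,t)$- and $(S_j,c)$-regions containing $u$. This gives $\mathcal W_j$ and the old $j$-picture of $\Gamma_j$.
2. Expand it to the old $(j-1)$-picture of $\Gamma_j$. Keep its vertices, and keep its types that are also $(j-1)$-types. For each of its types $Y$, add the records in the solid treap $(j,Y)$. Also add the record of the solid $j$-cell containing $u$, if there is one.

**Ascent.** For $j=1,\dots,L$:

3. Assemble the old $(j-1)$-picture of $D_j$. Outliers that first appear now are detected by (2) at level $j-1$ of the lower version, and their pictures are read from the old open treap. Pictures of earlier outliers are carried up from the previous round. Apply that round's changes to obtain the new $(j-1)$-picture of $D_j$.
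4. For each vertex of $A_j$ in the new level-$(j-1)$ kernel, list its maximal regions for the new terminals at levels $j$ and $j-1$. Test rule (a) by Lemma 4.4 and rule (b) by (2). Vertices outside $A_j$ keep their old status.
5. List the dirty $j$-cells of both versions. Solid cells correspond to components of the dropped vertices in the torso. Open cells are found by listing maximal regions through the kernel vertices of $N[A_j]$. Delete the old dirty cells from their treaps and insert the new ones. Update their records and vertex pointers.
6. Create, delete or recompute the bundle nodes named in Lemma 5.1(4). At every changed cell, treap or bundle node, recompute counts, pieces, sketches and labels from its children.

Finally, update the $L$-picture of $V$, commit the writes and zero the scratch space.

**Proposition 5.3 (Correctness and cost).** *Algorithm 5.2 produces the canonical new state. Its expected number of label evaluations, and its expected time apart from them, are $2^{O(k)}\log n$.*

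*Proof.* **Correctness.** The regions sought in step 1 lie in $\Gamma_{j+1}$ and are $j$-aligned in both versions, so Lemma 4.1(2) applies.

For step 2, a $(j-1)$-type meeting $\Gamma_j$ either remains a $j$-type or meets a solid cell inside $\Gamma_j$. Since $\Gamma_j$ is connected, that cell either has a neighbor in $\Gamma_j$ or equals $\Gamma_j$ and contains $u$. Conversely, every solid cell with a neighbor in $\Gamma_j$ lies inside it, by alignment. The expansion is therefore exact and reads only records that contribute to its output.

In step 3, an outlier with a nonempty $(j-1)$-picture is an open $(j-1)$-cell. The two pictures differ only by the previous round's changes, by Lemma 5.1(4), and all added kernel vertices lie in $A_{j-1}\subseteq A_j$. The old kernel vertices of each $W\in\mathcal W_j$ are found by searching from $u$ and stopping at $N(W)$.

All regions sought in steps 4 and 5 lie in $D_j$ by Theorem 3.6(3). They are $(j-1)$-aligned in their own version by Theorem 3.5(3), so Lemma 4.1(2) lists them. Theorems 3.5(2) and 3.6(2) show that step 4 finds the new kernel. By Lemma 5.1, steps 5 and 6 replace every level-$j$ record that differs. Induction on $j$ proves correctness.

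**Work inside the windows.** We have $|N(\Gamma_j)|\le c4^c$. Each outlier is an $S^+_{j-1}$-region, so only its core can belong to either kernel at level $j-1$. By Theorem 3.5(5) and Lemma 4.1(1), both $(j-1)$-pictures of $D_j$ have size at most $2^{O(k)}(1+\xi_{j-2,j})$.

Apart from treap operations, each round costs $2^{O(k)}$ times a fixed polynomial in its picture sizes. The same bound covers treaps whose cells all lie in $D_j$, and treaps with at most $c+1$ entries. By Lemma 3.7, the expected total is $2^{O(k)}L$.

**Large treaps.** By Lemma 5.1(3), the only remaining case is a dirty $j$-cell with neighborhood $N(W)$, where $W\in\mathcal W_j$ has a class of at least $c+2$ members. Call such a round *expensive*.

In an expensive round, Lemma 3.3(2) gives $\mathcal W_j=\{W\}$. The dirty cells with neighborhood $N(W)$ are among $W$ and the outliers, so there are $O(k)$ operations on its treaps. The class is crowded in both versions. Rule (b) therefore drops the outliers at level $j+1$, and also drops $W$ in the lower version. None of them is a cell from level $j+2$ on, and the class produces no further outliers. Each $W$ thus has at most two expensive rounds.

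For an expensive round $j$, let $j'$ be the first later level with $W\notin\mathcal W_{j'}$, or $L+1$ if there is none. We have $\mathcal W_i=\{W\}$ throughout $j\le i<j'$. Intervals belonging to different $W$ are consequently disjoint, and
$$\sum_{j\text{ expensive}}(j'-j)\le2L. \tag{4}$$

Let $m_j$ be the largest size of a treap $(j,N(W))$ during the round. Its cells are twins of $W$, so they lie in $\Gamma_{j'}$ by Lemma 3.3(1). At most $c$ of them avoid $Q_{j-2}\cup\{u\}$, since otherwise rule (b) would have dropped those at level $j-1$. Hence $m_j\le c+1+\xi_{j-2,j'}$. Define
$$\Lambda_j=\sum_{i=j+1}^{L+1}4^{j-i}\,\xi_{j-2,i}.$$
Then $\mathbb E\Lambda_j\le2^{O(k)}$ by Lemma 3.7, and $\xi_{j-2,j'}\le4^{j'-j}\Lambda_j$. It follows that
$$\log m_j=O\bigl(k+(j'-j)+\Lambda_j\bigr).$$
Together with (4), this gives $\mathbb E\sum_{j\text{ expensive}}\log m_j\le2^{O(k)}L$.

Conditional on the levels, the treap operations are independent of the priorities. Each changes $O(1+\log m_j)$ nodes in expectation, and each such node costs $2^{O(k)}$ to recompute. The dictionary operations are likewise independent of the hash function. This proves the bound. ∎

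### 5.2 Inserting and Withdrawing Scopes

**Theorem 5.4 (Strongly history-independent dynamic treewidth).** *Given $n$, $k$ and a label scheme, there is a randomized data structure supporting insertion of a scope, deletion of a scope, and replacement of its attached data, under the promise $\mathrm{tw}(G)\le k$. Edge updates are the case of two-element scopes. It has the following properties.*

1. ***Width.*** *For every seed, it holds a labeled rooted binary tree decomposition of $G$ of width at most $9\,\mathrm{tw}(G)+8$.*
2. ***History independence.*** *For every seed, its memory between updates depends only on the current scopes and their data.*
3. ***Cost.*** *Each update takes expected time $2^{O(k)}\log n$, plus an expected $2^{O(k)}\log n$ label evaluations. Expected space and initialization time are $2^{O(k)}n$, apart from labels.*

*Proof.* To edit the scope $e$, first expose its vertices one at a time by Algorithm 5.2. Then $e\subseteq S_j$ for every $j$, so $e$ meets no region at any level.

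Inserting or deleting $e$ now changes neither connectivity, neighborhoods nor incident hyperedges of sets avoiding $e$. All regions, classes, cores, kernels and cells therefore stay the same, as do all subtrees under cells. Only the bundle nodes $(0,e),\dots,(L,e)$ and the $L$-picture of $V$ can change. Recompute them in $2^{O(k)}L$ time, and then unexpose the vertices of $e$.

This uses at most $2k+2$ calls to Algorithm 5.2 and ends in the canonical state with $X=\varnothing$. Proposition 5.3 gives the cost, and (3) gives the width.

Initially there are no scopes, so $Z_j=S_j$ and each vertex $x$ is a solid cell at level $\ell(x)+1$. Treaps on sorted keys can be built in linear time, which gives the initialization bound. ∎

In particular, under a shared seed, two graphs of treewidth at most $k$ that differ in one edge receive decompositions that differ in $2^{O(k)}\log n$ bags in expectation. Taking tree automata as label schemes also makes the dynamic form of Courcelle's theorem [4] strongly history-independent.

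## 6 Bitwise Withdrawal, Rounding, and Optimality

Fix $\beta\in(0,\infty]$ and a deterministic floating-point environment with unit roundoff $\eta$.

**Theorem 6.1 (Factored SoftREU).** *A ledger of treewidth at most $k$ supports insertion, editing and withdrawal of a named factor, and reading of any one-variable marginal of $p_\beta$, in expected time $q^{O(k)}\log(n+H)$ per operation. No floating-point subtraction is used. After each operation, the entire memory is bitwise identical to a rebuild from the surviving factors with the same seed.*

*With $m$ surviving factors and no overflow or underflow, the computed marginal, normalized exactly, has total-variation error at most*
$$\tanh(\varepsilon/2),\qquad\varepsilon=(2m+nq)\log\frac1{1-\eta}.$$
*This bound is independent of $\beta$, of the factor magnitudes, and of all withdrawn evidence.*

*Proof.* Keep the factors with a common scope in a compressed binary trie on their handles, storing pointwise products at its inner nodes. The trie is canonical and has depth $O(\log H)$. Store the tries and a handle index in the canonical dictionary, enlarged accordingly. Each root table is the data attached to its scope, and anchors carry the constant table $1$.

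Use sum-product as the label scheme. Each node multiplies its children's tables and sums out, one at a time, the variables absent from its boundary. This costs $q^{O(k)}$.

For $\beta=\infty$, use pairs consisting of a conflict count and a positive mass, with an adjoined zero. Multiplication adds counts and multiplies masses. Addition keeps the pair with the smaller count and adds masses on a tie. A zero table entry is encoded as $(1,1)$, and a positive entry $f$ as $(0,f)$.

To read $x$, take each value in turn. Insert its indicator under a reserved handle, using true semiring zeros, read the root, and withdraw the indicator. Normalize the results, retaining only those of least conflict count if $\beta=\infty$. Theorem 5.4 gives the time bound and bitwise equality.

Each world's contribution passes through at most $m$ rounded entries, $m+n$ multiplications and $n(q-1)$ additions. All contributions are nonnegative and all conflict counts are exact. Every unnormalized marginal weight is therefore computed within a factor $e^{\pm\varepsilon}$. A perturbation of log weights by at most $\varepsilon$ changes their normalization by at most $\tanh(\varepsilon/2)$ in total variation [1, Proposition 3.5]. ∎

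**Remark 6.2 (The logarithm is necessary).** Put a binary equality factor on each edge of a dynamic forest, and take $\beta=\infty$. After a unary factor forces $x=1$, the probability that $y=1$ is $1$ if $x$ and $y$ are connected, and $1/2$ otherwise. Connectivity in dynamic forests requires $\Omega(\log n)$ probes of $O(\log n)$-bit cells per operation, even with randomization and amortization [12]. For fixed $k$ and $q$, and $H$ polynomial in $n$, Theorem 6.1 is therefore optimal even among history-dependent structures.

## 7 Related Work, Scope, and Conclusion

**History independence and adaptive inference.** Acar, Blelloch, Harper, Vittes and Woo [2] obtained history-independent dynamic trees from randomized contraction. Acar, Ihler, Mettu and Sümer [3] used contraction for inference on graphs with cycles. Their user maintains a spanning tree, and their cost is exponential in the sizes of the cuts it induces. The rebuild guarantee of [1] concerns a fixed tree over explicit worlds. Theorem 6.1 allows arbitrary scope changes and needs only a treewidth bound.

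**Dynamic treewidth.** Korhonen, Majewski, Nadara, Pilipczuk and Sokołowski [5] achieved subpolynomial amortized updates, and Korhonen [4] achieved $2^{O(k)}\log n$. Both structures depend on the update history. Our anchors, the uncrossing and splitting of well-linked sets, and the resulting constant $9k+8$ come from [4]. Moving the edited vertices to the top before an update also follows [4] and top trees [17].

**Separators and sampling.** Random levels come from skip lists [13]. Marx and Razgon [14] exploited the bounded overlap of important sets, and our cores are related to the cut-covering sets of Kratsch and Wahlström [15]. Grouping by equal neighborhoods appears in the parallel reduction algorithms of Bodlaender and Hagerup [18]. The new ingredients are the nested kernels of Definition 3.4, their locality, and the algorithm that maintains them.

**Scope and conclusion.** Width, correctness and history independence hold for every seed. The time bound is an expectation for updates chosen independently of that seed, and the treewidth bound is a promise. We have not optimized the constants in $2^{O(k)}$ or implemented the structure. The result covers the evidence store and its inference tables. Replay-protection records such as the delivery identifiers of [1] retain history by design and lie outside it. Within this scope, withdrawn evidence leaves no trace in the posterior, the rounding errors, the decomposition or the memory layout, at logarithmic cost. Whether a deterministic structure can do the same in polylogarithmic time remains open.
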